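\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\Ev{\mathcal{E}}
\def\e{\mathrm{e}}
\def\KO{\mathrm{KO}}
\allowdisplaybreaks

\title{The Sample Complexity of Bad Arm Existence Checking\\[4pt]
\large Tight Instance-wise Bounds and the Price of Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bad arm existence checking, a player samples $K$ arms to decide, with error probability at most $\delta$, whether some arm has a mean loss above a threshold. The best known upper and lower bounds for this task, and for the variant in which such an arm must be named, are several logarithmic factors apart. We determine the optimal expected number of draws up to a constant factor for every Bernoulli instance and every $\delta<0.1$. The constant depends only on how far the thresholds are from $0$ and $1$, and it is absolute for Gaussian arms. It follows that deciding existence costs as much as naming an arm. We also give one algorithm that, for fixed thresholds, is within a factor $O(\ln K)$ of the optimum on all instances, and we prove that no algorithm has a factor of smaller order.
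\end{abstract}

\section{Introduction}

A screening procedure that inspects many sites of a specimen, or many parts of a machine, may raise an alarm as soon as one site is known to be abnormal. When measurements are slow and noisy, the procedure pays twice: once to locate a suspicious site, and once to confirm the suspicion. With thousands of sites and a moderate confidence level, the first cost can be much larger than the second.

\citet{TNHK} modeled this situation as the \emph{bad arm existence checking} (BAEC) problem. There are $K$ arms with unknown mean losses $\mu_1\ge\dots\ge\mu_K$ and two thresholds $\theta_L<\theta_U$. With probability at least $1-\delta$, the player must say ``positive'' if $\mu_1\ge\theta_U$ and ``negative'' if $\mu_1<\theta_L$. Their main theorem bounds the expected stopping time of an algorithm with the arm selection policy $\mathrm{APT}_{\mathrm P}$. The coefficient of $\ln(1/\delta)$ in that bound is nearly optimal when the high arms share one mean, but its other terms have no counterpart in their lower bound.

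The limit $\delta\to0$ is well understood, both for testing existence against a single threshold \citep{KKG} and for naming an arm above it \citep{DK}. That limit measures only the cost of confirmation. The cost of locating an arm has been studied for the naming problem, called \emph{1-identification}, by \citet{Kano}, \citet{KJ} and \citet{LC25,LC26}. The strongest bounds that we know are those of \citet{LC26}. Let $m$ be the number of arms above the threshold $\theta_L$, and for $j\le m$ put
\begin{equation}\label{eq:H}
\Delta_j=\mu_j-\theta_L,\qquad
H(j)=\frac1j\sum_{i=1}^K\frac1{\max\{|\mu_i-\mu_j|,|\mu_i-\theta_L|\}^2}.
\end{equation}
They prove a lower bound and an upper bound of the respective orders
\begin{equation}\label{eq:LC}
\min_{j\le m}\left\{\frac{\ln\frac1\delta}{\Delta_j^2}+\frac{H(j)}{\ln^2(m+1)}\right\}
\quad\text{and}\quad
\ln K\cdot\min_{j\le m}\left\{\frac{\ln\frac1\delta}{\Delta_j^2}+H(j)\ln^3K\,\ln\frac{4K}{\Delta_j^2}\right\}.
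\end{equation}
The lower bound is for Gaussian arms and $\delta<\min\{10^{-8},1/(64m^2)\}$. It concerns algorithms that name an arm, so it does not cover existence checking.

For best arm identification, a characterization up to constants is now available. \citet{CL16} conjectured that it involves the entropy of the distribution of gap scales, \citet{CLQ} obtained partial results, and \citet{AKL} and \citet{YZZ} proved the conjecture. In that problem every arm has to be resolved. In ours, a player may ignore most arms, may succeed through any of many arms with different gaps, and may pool weak evidence without singling out an arm.

In this paper we remove the logarithmic gaps in (\ref{eq:LC}). Our results are as follows.
\begin{itemize}
\item The optimal expected stopping time on an instance, averaged over the orderings of its arms, is of the order of an explicit quantity $\Phi$ (Theorems~\ref{th:lower} and~\ref{th:tuned}). The lower bound holds for existence checking, while the matching algorithm names an arm. In particular, the divisor $\ln^2(m+1)$ in (\ref{eq:LC}) can be dropped. The true complexity can be larger still, by an entropy factor of order $\ln\ln K$.
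\item One algorithm, which knows nothing about the instance, stops in expected time
\[
O\left(\min_{j\le m}\left\{\frac1{\Delta_j^2}\ln\frac{\ln(\e/\Delta_j)}{\delta}+H(j)\ln K\right\}\right)
\]
(Theorem~\ref{th:ko}). For fixed thresholds, its expected stopping time is $O(\Phi\ln K)$ on every instance.
\item Every algorithm needs $\Omega(\Phi\ln K)$ draws on some instance, as long as $\delta\ge\e^{-\sqrt K}$ (Theorem~\ref{th:adapt}). This contrasts with best arm identification, where one algorithm attains the instance-wise optimum up to a constant factor and an additive two-arm term.
\end{itemize}
An extra logarithm already appears in the upper bound of \citet{JHR} for finding a heavy coin when neither the gap nor the fraction of heavy coins is known. Our last result shows that such a factor is unavoidable in the present problem.

The lower bounds start from symmetrization and the exchange of two arms, as in \citet{SJR}, \citet{KJ} and \citet{LC26}. One step, which counts gap scales, is taken from \citet{AKL} and \citet{YZZ}, and our bound for instances without a high arm is essentially the analogue of their theorem. The main new ingredients are an inequality that prices the whole distribution of the depth to which an arm is examined (Lemma~\ref{lem:depth}), a bound on the value of pooled evidence (Lemma~\ref{lem:hide}), and an analysis of a knockout tournament that needs no union bound over rounds (Lemma~\ref{lem:knock}).

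\section{Preliminary}

There are $K\ge2$ arms. The $n$th draw of arm $i$ yields a loss $X_i(n)\in[0,1]$. All losses are independent, and those of arm $i$ are identically distributed with mean $\mu_i$. A possibly randomized algorithm draws arms sequentially and stops with the answer ``positive'' or ``negative''. We write $N_i$ for the total number of draws of arm $i$ and $T=\sum_iN_i$ for the stopping time. The arms are numbered so that $\mu_1\ge\dots\ge\mu_K$, but they are presented to the algorithm in an unknown order. Throughout,
\[
0<\theta_L<\theta_U<1,\quad \Delta=\theta_U-\theta_L,\quad
\kappa=\min\{\theta_L,1-\theta_U\},\quad 0<\delta<0.1 .
\]

\begin{definition}[\citealp{TNHK}]
An algorithm is a \emph{$(\Delta,\delta)$-BAEC algorithm} if its probability of stopping with ``positive'' is at least $1-\delta$ whenever $\mu_1\ge\theta_U$, and its probability of stopping with ``negative'' is at least $1-\delta$ whenever $\mu_1<\theta_L$.
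\end{definition}

We call such an algorithm \emph{identifying} if each answer ``positive'' comes with an arm, and the probability of naming an arm with mean at most $\theta_L$ never exceeds $\delta$.

An algorithm can be fast on one ordering merely because it tries the right arm first. Following \citet{CL16}, we therefore let $\overline{\E}_\mu[T]$ be the expected stopping time for Bernoulli losses with means $\mu=(\mu_i)$, averaged over the $K!$ orderings. The \emph{instance complexity} $T^*(\mu,\delta)$ is the infimum of $\overline{\E}_\mu[T]$ over all $(\Delta,\delta)$-BAEC algorithms. An algorithm in this infimum may be tuned to $\mu$, but it has to be correct on every instance.

For a finite list $\rho=(\rho_i)$ of nonnegative integers, define
\begin{equation}\label{eq:W}
W(\rho)=\min\Bigl\{\sum_i4^{\rho_i}\ln\frac{\e}{w_{\rho_i}}\ :\ w_r\ge0,\ \sum_{r\ge0}w_r\le1\Bigr\}.
\end{equation}
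By Gibbs' inequality the minimum is attained at $p_r=4^r|\{i:\rho_i=r\}|/\sum_i4^{\rho_i}$, so that
\[
W(\rho)=\Bigl(\sum_i4^{\rho_i}\Bigr)\Bigl(1+\sum_rp_r\ln\frac1{p_r}\Bigr).
\]
The \emph{level} of arm $i$ with respect to a threshold $\theta$ is the integer $r_i\ge0$ with $2^{-r_i-1}<|\mu_i-\theta|\le2^{-r_i}$. If $\mu_i=\theta$, we set $r_i=\infty$. For an integer $s\ge0$, let
\[
W_s=W\bigl((\min\{r_i,s\})_{i=1}^K\bigr),\qquad m_s=|\{i:\mu_i>\theta,\ r_i\le s\}|.
\]
Our complexity measure is $\Phi=\min\{\Phi^+,\Phi^-\}$, where
\begin{align*}
\Phi^+&=\min_{s:\,m_s\ge1}\left\{\frac{W_s}{m_s}+4^s\ln\frac1\delta\right\}&&\text{with }\theta=\theta_L,\\
\Phi^-&=W\bigl((r_i)_{i=1}^K\bigr)+\sum_{i=1}^K4^{r_i}\ln\frac1\delta&&\text{with }\theta=\theta_U.
\end{align*}
Here $\Phi^+=\infty$ if $\mu_1\le\theta_L$, and $\Phi^-=\infty$ if $\mu_1\ge\theta_U$. The quantity $\Phi^+$ is the cost of choosing a resolution $2^{-s}$, screening a fraction $1/m_s$ of the arms at that resolution, and confirming one of them. The quantity $\Phi^-$ is the cost of clearing every arm. The main symbols are collected in Table~\ref{tab}.

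\begin{table}[ht]
\caption{Notation List}\label{tab}
\centering
\begin{tabular}{rl}\hline
$N_i$, $T$ & Number of draws of arm $i$, and of all arms.\\
$T^*(\mu,\delta)$ & Least expected stopping time on $\mu$, averaged over orderings.\\
$r_i$ & Level of arm $i$, that is, $\lfloor\log_2(1/|\mu_i-\theta|)\rfloor$.\\
$m_s$ & Number of arms with $\mu_i>\theta+2^{-s-1}$.\\
$W_s$ & Cost of screening all arms at resolution $2^{-s}$.\\
$\Phi^+$, $\Phi^-$ & Cost of justifying ``positive'' and ``negative''.\\
$\Delta_j$, $H(j)$ & Gap and search complexity defined in (\ref{eq:H}).\\
$d(p,q)$ & Kullback--Leibler divergence between Bernoulli laws.\\ \hline
\end{tabular}
\end{table}

We use three elementary properties of $W$.

\begin{proposition}\label{prop:W}
\begin{enumerate}
\item[(a)] If $\rho_i\le\rho_i'$ for all $i$, then $W(\rho)\le2W(\rho')$. In particular, $W_s\le2K4^s$.
\item[(b)] Adding $k$ to every entry multiplies $W$ by $4^k$. Moreover, $W_t\le2\cdot4^{t-s}W_s$ for $t\ge s$.
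\item[(c)] If $\rho$ is partitioned into lists $\rho^{(0)},\rho^{(1)},\dots$, then $W(\rho)\le\sum_k(k+2)W(\rho^{(k)})$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:W}.
\end{proof}

\section{Sample Complexity Lower Bounds}

Our first bound applies to each instance separately, and hence also to algorithms designed for that instance.

\begin{theorem}\label{th:lower}
There is a constant $c>0$, depending only on $\kappa$, such that every $(\Delta,\delta)$-BAEC algorithm satisfies
\[
\overline{\E}_\mu[T]\ge c\,\Phi\qquad\text{for every }\mu\in[0,1]^K.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The next theorem shows that no algorithm attains this bound on all instances at once.

\begin{theorem}\label{th:adapt}
There are constants $c>0$ and $K_0$, depending only on $\kappa$, with the following property. If $K\ge K_0$ and $\delta\ge\e^{-\sqrt K}$, then for every $(\Delta,\delta)$-BAEC algorithm there is an instance $\mu$ with $\mu_1\ge\theta_U$ on which
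\[
\overline{\E}_\mu[T]\ge c\,\Phi\ln K .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:adapt}.
\end{proof}

\begin{remark}
The hard instances in Theorem~\ref{th:adapt} form a family in which the gap is halved whenever the number of high arms is quadrupled. Each of them can be solved at the same cost, but each calls for a different number of draws per examined arm. The proof shows that the efforts spent on the $\Theta(\ln K)$ possibilities add up.
\end{remark}

\section{Algorithm}

Our algorithms are built from three subroutines. Every call uses fresh draws.

\paragraph{Clearing an arm.}
$\textsc{Clear}(i,\theta,\alpha,w)$ takes an error rate $\alpha$ and weights $w_r\ge0$ with $\sum_rw_r\le1$. It draws arm $i$ repeatedly, obtaining $x_1,x_2,\dots$, and halts at the first $n$ such that, for some $r\ge0$,
\[
Z_r(n)=2^{1-r}\sum_{l=1}^n(\theta-x_l)-\frac{n}{2\cdot4^{r}}\ \ge\ \ln\frac1{\alpha w_r}.
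\]
Halting is evidence that $\mu_i<\theta$. This is a test of power one in the style of \citet{Rob}. \citet{AKL} weight the gap scales in the same manner.

\paragraph{Confirming an arm.}
$\textsc{Confirm}(i,n,t)$ draws arm $i$ exactly $n$ times. It succeeds if the sample mean is at least $\theta_L+\sqrt{\frac1{2n}\ln\frac{4t^2}\delta}$.

\paragraph{Finding a candidate.}
$\textsc{Knockout}(t)$ sets $L=L_t=\min\{t,\lceil\log_2(32K)\rceil\}$ and picks $2^L$ entrants independently and uniformly from the arms. They play a single-elimination tournament on a fixed binary tree. In a match of round $k=0,\dots,L-1$, each of the two entrants is drawn $n_k=2^{t-L+k}$ times, and each loss $x$ is replaced by an independent Bernoulli variable with mean $x$. The entrant with the larger sum advances, and a fair coin breaks ties. The subroutine returns the winner after exactly $v_t=L_t2^t$ draws.

Knockout tournaments are a standard way to select a maximum from noisy comparisons \citep{FOPS}. The equal budget per round is that of Sequential Halving \citep{KKS}, which \citet{ZSSJ} analyzed in the presence of many good arms. We need two particular features. Sampling with replacement makes the entrants of each round i.i.d., and the conversion to Bernoulli variables makes the probability of winning monotone in the mean. Together they allow one tournament to serve for every possible number of high arms.

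\begin{algorithm}[ht]
\caption{$\KO(\delta)$}\label{alg}
Run the two threads below, giving them draws alternately, and stop at the first answer.
\begin{algorithmic}[1]
\Statex \textbf{Positive thread}
\For{$t=1,2,\dots$}
\State $i\gets\textsc{Knockout}(t)$
\If{$\textsc{Confirm}(i,v_t,t)$ succeeds} \Return ``positive'' and arm $i$
\EndIf
\EndFor
\Statex \textbf{Negative thread}, with $w_r=1/((r+1)(r+2))$
\For{each arm $i$}
\State run $\textsc{Clear}(i,\theta_U,\delta/2,w)$ until it halts
\EndFor
\State \Return ``negative''
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} uses no knowledge of the means. Our second algorithm, $\mathrm{Tuned}(\mu,\delta)$, is designed for a given multiset of means. It alternates draws between $\KO(\delta/2)$ and one additional thread, and stops at the first answer.

If $\Phi=\Phi^-$, the additional thread is the negative thread of $\KO(\delta)$, run with the weights that attain $W((r_i)_i)$ for $\theta=\theta_U$. Otherwise, let $s$ attain the minimum in $\Phi^+$ and let $w$ attain $W_s$. The additional thread then repeats the following steps for $t=1,2,\dots$.
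\begin{enumerate}
\item Pick $\lceil K/m_s\rceil$ entrants independently and uniformly from the arms. For each entrant $i$, run $\textsc{Clear}(i,\theta_L,1/2,w)$ for at most $4^s$ draws, and discard the entrant if the test halts. If no entrant is left, go to the next $t$.
\item Apply Median Elimination \citep{EMM} to the remaining entrants, with accuracy $2^{-s-2}$ and error probability $1/2$. Let $i$ be the result.
\item If $\textsc{Confirm}(i,\lceil4^{s+3}\ln(4t^2/\delta)\rceil,t)$ succeeds, answer ``positive'' and name $i$.
\end{enumerate}

\section{Sample Complexity Upper Bounds}

We treat $\KO$ first and the tuned algorithm second, and then compare the bounds with earlier ones. In this section, $C$ denotes an absolute constant. Theorems~\ref{th:ko} and~\ref{th:tuned} hold for all loss distributions on $[0,1]$ and all orderings of the arms.

\subsection{Sample Complexity of Algorithm $\KO$}

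Define
\[
U^+=\min_{j:\,\mu_j>\theta_L}\left\{H(j)\ln K+\frac1{\Delta_j^2}\ln\frac{\ln(\e/\Delta_j)}\delta\right\},\qquad
U^-=\sum_{i=1}^K\frac1{(\theta_U-\mu_i)^2}\ln\frac{\ln(\e/(\theta_U-\mu_i))}\delta,
\]
with $U^+=\infty$ if $\mu_1\le\theta_L$ and $U^-=\infty$ if $\mu_1\ge\theta_U$.

\begin{theorem}\label{th:ko}
$\KO(\delta)$ is an identifying $(\Delta,\delta)$-BAEC algorithm, and $\E[T]\le C\min\{U^+,U^-\}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ko}.
\end{proof}

\begin{corollary}\label{cor:ratio}
On every instance, $\KO(\delta)$ satisfies $\E[T]\le C\bigl(\ln K+\ln\ln\frac\e\Delta\bigr)\Phi$.
\end{corollary}
\begin{proof}
Suppose that $\Phi=\Phi^+$, attained at $s$, and put $j=m_s$. Then $\Delta_j>2^{-s-1}$. The $i$th maximum in (\ref{eq:H}) is at least $\max\{\Delta_j/2,|\mu_i-\theta_L|\}>2^{-\min\{r_i,s\}-2}$. Hence
\begin{equation}\label{eq:compare}
H(j)\le16W_s/m_s,\qquad\Delta_j^{-2}\le4^{s+1},
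\end{equation}
and $U^+=O((\ln K+\ln(s+2))\Phi)$. If $\Phi=\Phi^-$, let $s$ be the largest level with respect to $\theta_U$. Then $U^-=O(\ln(s+2)\Phi)$.

In both cases $4^s\ln\frac1\delta\le\Phi$. Since $\mu_1\ge\theta_L+\Delta/2$ or $\mu_1\le\theta_U-\Delta/2$, Proposition~\ref{prop:W}(a) gives $\Phi=O(K\Delta^{-2}\ln\frac1\delta)$. Thus $4^s=O(K/\Delta^2)$, and $\ln(s+2)=O(\ln K+\ln\ln\frac\e\Delta)$.
\end{proof}

\subsection{Sample Complexity of Algorithm $\mathrm{Tuned}$}

\begin{theorem}\label{th:tuned}
For every $\mu$, $\mathrm{Tuned}(\mu,\delta)$ is an identifying $(\Delta,\delta)$-BAEC algorithm. If the means of the arms are a permutation of $\mu$, then $\E[T]\le C\Phi$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tuned}.
\end{proof}

Theorems~\ref{th:lower} and~\ref{th:tuned} give the first part of the next corollary. The second part then follows from Theorem~\ref{th:adapt} and Corollary~\ref{cor:ratio}.

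\begin{corollary}
For every $\mu$ we have $c\,\Phi\le T^*(\mu,\delta)\le C\Phi$, where $c>0$ depends only on $\kappa$. For fixed thresholds, as $K\to\infty$ and uniformly over $\e^{-\sqrt K}\le\delta<0.1$,
\[
\inf_{(\Delta,\delta)\text{-BAEC algorithms}}\ \sup_{\mu\in[0,1]^K}\ \frac{\overline{\E}_\mu[T]}{T^*(\mu,\delta)}=\Theta(\ln K).
\]
Both statements remain true if only identifying algorithms are allowed.
\end{corollary}

\subsection{Comparison with Earlier Bounds}

The bounds (\ref{eq:LC}) concern a single threshold, and the lower one concerns Gaussian arms. The following proposition allows a direct comparison.

\begin{proposition}\label{prop:gauss}
Theorems~\ref{th:lower}, \ref{th:ko} and~\ref{th:tuned} hold with absolute constants for Gaussian losses with variance $1$ and means in $[0,1]$. In this model the algorithms halve all losses and thresholds and omit the conversion to Bernoulli variables. In both models, the three theorems also hold for $\theta_L=\theta_U$ if instances with $\mu_1=\theta_L$ are excluded.
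\end{proposition}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

\begin{remark}
By (\ref{eq:compare}), $\Phi^+\ge\frac1{16}\min_j\{H(j)+\Delta_j^{-2}\ln\frac1\delta\}$. Theorem~\ref{th:lower} therefore removes the divisor $\ln^2(m+1)$ from (\ref{eq:LC}), together with the condition $\delta<1/(64m^2)$ and the requirement to name an arm. Even this stronger bound is not the instance complexity. For large $s$, let $\Delta=2^{-s}$, and take one arm with mean $\theta_U$ and $4^{s-r}$ arms with mean $\theta_L-2^{-r}$ for each integer $r\in[s/2,s]$. For fixed $\delta$, we get $H(1)=\Theta(s4^s)$ and $\Phi=\Theta(s4^s\ln s)=\Theta(H(1)\ln\ln K)$.
\end{remark}

\begin{remark}
Relative to the upper bound in (\ref{eq:LC}), Theorem~\ref{th:ko} removes the factor $\ln K$ from the term $\Delta_j^{-2}\ln\frac1\delta$ and reduces the coefficient of $H(j)$ from $\ln^4K\ln(4K/\Delta_j^2)$ to $\ln K$. What remains is an additive iterated logarithm, of the kind that already arises for one arm with an unknown gap \citep{Far}. The upper bound of \citet{LC26} covers all sub-Gaussian arms, whereas ours covers bounded and Gaussian arms.
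\end{remark}

\begin{remark}
Let half of the arms have mean $\theta_U$ and the others mean $\theta_L$. The bound for $\mathrm{APT}_{\mathrm P}$ \citep[Theorem~7 of the arXiv version]{TNHK} then contains a term of order $K^2/\Delta^4$. Theorem~\ref{th:ko} gives $O(\Delta^{-2}\ln(K\ln(\e/\Delta)/\delta))$. On any instance with $\mu_1\ge\theta_U$, our coefficient of $\ln\frac1\delta$ as $\delta\to0$ is $O(\Delta_1^{-2})$, whatever the other means are. We have not optimized its constant. For any $\eta\in(0,1)$, one can give a fraction $1-\eta$ of the draws to another algorithm and run both with error rate $\delta/2$. This retains the asymptotic constant of that algorithm up to a factor $1/(1-\eta)$, and our bound up to a factor $O(1/\eta)$.
\end{remark}

\section{Conclusions}

We determined the instance complexity of bad arm existence checking up to constants, and found that it is also the complexity of naming an arm above the lower threshold. For fixed thresholds, ignorance of the instance costs a factor $\Theta(\ln K)$ in the worst case, and a knockout tournament followed by a confirmation test attains this factor. Our results are theoretical and the constants in the proofs are large. Sharp constants at moderate confidence remain open, as does a description of the families of instances on which one algorithm can be optimal simultaneously.

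\appendix

\section{Proof of Proposition~\ref{prop:W}}\label{app:W}

For $0<x\le1$ and $k\ge0$ we have
\begin{equation}\label{eq:log}
\ln\frac{\e}{2^{-k-1}x}\le(k+2)\ln\frac\e x.
\end{equation}
For (a), let $w'$ attain $W(\rho')$ and put $w_r=\sum_{k\ge0}2^{-k-1}w'_{r+k}$. These weights sum to at most $1$. By (\ref{eq:log}) with $k=\rho'_i-\rho_i$, the $i$th term in (\ref{eq:W}) for $(\rho,w)$ is at most $(k+2)4^{-k}\le2$ times the $i$th term for $(\rho',w')$. Comparison with the constant list $(s,\dots,s)$ gives the bound on $W_s$.

The first claim of (b) is immediate. The second follows from the first, from (a), and from $\min\{r_i,t\}\le\min\{r_i,s\}+t-s$. For (c), let $w^{(k)}$ attain $W(\rho^{(k)})$, and apply (\ref{eq:log}) to $w=\sum_k2^{-k-1}w^{(k)}$. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

In this appendix and the next, losses are Bernoulli, and $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $\kappa$. We fix $\theta\in[\kappa,1-\kappa]$ and compute levels and $\Phi^\pm$ with respect to $\theta$. Auxiliary instances need not be sorted.

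\paragraph{Levels.}
We reset to $0$ the level of every arm with $|\mu_i-\theta|>\kappa/2$. This lowers a level by at most $k=\lfloor\log_2(2/\kappa)\rfloor$. The old $m_{s+k}$ is at least the new $m_s$. By Proposition~\ref{prop:W}, the old $W_{s+k}$ is at most $2\cdot4^k$ times the new $W_s$. Hence the old $\Phi^\pm$ are at most $2\cdot4^k$ times the new ones, and it suffices to work with the new levels. They satisfy
\[
|\mu_i-\theta|\le2^{-r_i},\qquad\text{and}\qquad|\mu_i-\theta|\le\kappa/2\ \text{ if }r_i\ge1 .
\]
Put $\sigma=\kappa/4$. If $|q-\theta|\le\kappa/2$, then $q(1-q)\ge\sigma$, and so
\begin{equation}\label{eq:kl}
d(p,q)\le\frac{(p-q)^2}{q(1-q)}\le\frac{(p-q)^2}\sigma\qquad\text{for all }p\in[0,1].
\end{equation}

\paragraph{Procedures.}
An algorithm is \emph{symmetric} if relabeling the arms of an instance relabels the law of its run in the same way. Any algorithm becomes symmetric when it is preceded by a uniformly random relabeling. A \emph{procedure} is a symmetric algorithm whose number of draws has a deterministic bound. It may stop without an answer.

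The probability of a history is the likelihood of its losses times a factor that does not depend on the instance. We use the standard consequence \citep[Lemma~1]{KCG} that, for every event $\Ev$ determined by the run,
\begin{equation}\label{eq:com}
d(\P_\mu[\Ev],\P_{\mu'}[\Ev])\le\sum_i\E_\mu[N_i]\,d(\mu_i,\mu_i').
\end{equation}
If $p\ge0.3$ and $q\le\delta<0.1$, then
\begin{equation}\label{eq:dd}
d(p,q)\ge d(0.3,\delta)\ge0.3\ln\tfrac1\delta-0.611\ge0.03\ln\tfrac1\delta .
\end{equation}

\paragraph{Depth.}
Let $S_i(n)=\sum_{l\le n}(X_i(l)-\theta)$ and $M_i(n)=\sum_{l\le n}(X_i(l)-\mu_i)$. Arm $i$ \emph{reaches depth} $r\ge0$ at the first moment when it is selected for an $n$th draw such that
\[
n\ge4^r\quad\text{or}\quad|S_i(n-1)|\ge2^r .
\]
This moment precedes the observation of that draw. Let $D_i$ be the largest depth that arm $i$ reaches, with $D_i=-1$ if it is never selected. Then $N_i<4^{D_i+1}$.

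Consider any time up to the moment when arm $i$ reaches depth $r$, and let $n$ be the number of its losses observed so far. Then $n<4^r$ and $|S_i(n)|\le2^r+1$. For any mean $p$ of level at least $r$, the likelihood ratio $\ell$ of these losses under $p$ against $\theta$ satisfies
\begin{equation}\label{eq:lr}
\e^{-3/\sigma}\le\ell\le\e^{3/\sigma}.
\end{equation}
Indeed, $n=0$ if $r=0$. If $r\ge1$, then $\ln\ell=\lambda S_i(n)-n\,d(\theta,p)$ with $\lambda=\ln\frac{p(1-\theta)}{\theta(1-p)}$, and we have $|\lambda|\le2^{-r}/\sigma$ and $d(\theta,p)\le4^{-r}/\sigma$. We put $\Lambda=\e^{12/\sigma}$.

\medskip
Lemmas~\ref{lem:reach}--\ref{lem:depth} bound the cost of taking one arm to a given depth. Lemma~\ref{lem:hide} shows that high arms have little effect on the answer unless such depths are reached. Lemmas~\ref{lem:pos} and~\ref{lem:neg} then treat the two answers.

\begin{lemma}\label{lem:reach}
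Every procedure satisfies the following on every instance.
\begin{enumerate}
\item[(a)] If $0\le r\le\min\{r_i,r_j\}$, then $\P[D_j\ge r]\le(1+\Lambda)\P[D_i\ge r]$.
\item[(b)] $\sum_{r=0}^{r_i}4^r\,\P[D_i\ge r]\le8\,\E[N_i]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Assume $i\ne j$. Let $F_i$ be the event that $i$ reaches depth $r$ while $j$ has not yet done so, and define $F_j$ likewise. Let $\mu'$ be $\mu$ with the means of $i$ and $j$ exchanged. Stop the history when either arm reaches depth $r$. The likelihood ratio between $\mu$ and $\mu'$ is then a product of four factors that satisfy (\ref{eq:lr}). By this and symmetry, $\P_\mu[F_j]\le\Lambda\P_{\mu'}[F_j]=\Lambda\P_\mu[F_i]$. The claim follows from $\{D_j\ge r\}\subseteq F_i\cup F_j$ and $F_i\subseteq\{D_i\ge r\}$.

(b) Let $M_i^*=\max_{n\le N_i}|M_i(n)|$. If $0\le r\le\min\{D_i,r_i\}$, then
\begin{equation}\label{eq:dich}
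N_i\ge4^r/2\quad\text{or}\quad M_i^*\ge2^{r-1}.
\end{equation}
To see this, suppose that $N_i<4^r/2$. Then $|S_i(n)|\ge2^r$ for some $n<N_i$, while $|S_i(n)-M_i(n)|\le n2^{-r}\le2^{r-1}$. Applying (\ref{eq:dich}) to the largest such $r$ gives
\[
\sum_{r=0}^{\min\{D_i,r_i\}}4^r\le\tfrac43\bigl(2N_i+4(M_i^*)^2\bigr).
\]
The centered sum of the observed losses of arm $i$ is a martingale in the time of the procedure. Doob's inequality gives $\E[(M_i^*)^2]\le4\mu_i(1-\mu_i)\E[N_i]\le\E[N_i]$, which proves (b).
\end{proof}

For a set $A$ of arms with finite levels, write $W(A)=W((r_i)_{i\in A})$. Note that $W(A')\le W(A)$ for $A'\subseteq A$.

\begin{lemma}\label{lem:entropy}
Let $A$ be a set of arms with finite levels. If a procedure satisfies $\P_\mu[D_i\ge r_i]\ge p>0$ for all $i\in A$, then $p\,W(A)\lesssim\sum_{i\in A}\E_\mu[N_i]$.
\end{lemma}
\begin{proof}
\emph{Step 1: amplification.}
Run the procedure $\lceil3/p\rceil\le4/p$ times independently. The result is again a procedure. Let $\tilde N_i$ be its number of draws of arm $i$, so that $\E[\tilde N_i]\le4\E[N_i]/p$.

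Fix $i\in A$. With probability at least $1-\e^{-3}$, some run has $D_i\ge r_i$. Apply (\ref{eq:dich}) to that run. Either $\tilde N_i\ge4^{r_i}/2$, or the centered sum $M_i(n)$, now taken across the runs, satisfies $|M_i(n)|\ge2^{r_i-2}$ for some $n\le\tilde N_i$. By Kolmogorov's inequality, the probability that $|M_i(n)|\ge2^{r_i-2}$ for some $n\le4^{r_i}/100$ is at most $0.04$. Hence
\begin{equation}\label{eq:amp}
\P_\mu[\tilde N_i\ge4^{r_i}/100]\ge0.9\qquad(i\in A).
\end{equation}
It remains to prove that $W(A)\lesssim\sum_{i\in A}\E[\tilde N_i]$.

\emph{Step 2: counting levels.}
This step uses the change of two means introduced by \citet{AKL} and \citet{YZZ}. For each level $r$ that occurs in $A$, choose a representative $i\in A$ of that level with the least $\E[\tilde N_i]$, and put $x_r=4^{-r}\E[\tilde N_i]$. By (\ref{eq:amp}), $x_r\ge0.009$.

Fix an integer $x\ge1$ for which $R(x)=\{r:x_r\le x\}$ is nonempty. Let $b$ represent the smallest level in $R(x)$, and let $\mu^\circ$ be $\mu$ with the mean of $b$ replaced by $\theta$. Let $i$ represent another level $r\in R(x)$, so that $r\ge1$, and put $I_r=[4^r/100,\,4x\cdot4^r]$. By (\ref{eq:amp}) and Markov's inequality, $\P_\mu[\tilde N_i\in I_r]\ge1/2$.

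Obtain $\mu'$ from $\mu$ by giving arm $i$ the mean $\theta$ and arm $b$ the mean $\mu_i$. Since $|\mu_b-\mu_i|\le2\cdot2^{-r_b}$, inequality (\ref{eq:kl}) bounds the right-hand side of (\ref{eq:com}) for the repeated procedure by $5x/\sigma$. Also, $\mu'$ is $\mu^\circ$ with $i$ and $b$ exchanged. Symmetry and the inequality $d(y,z)\ge y\ln(1/z)-\ln2$ therefore give
\[
\P_{\mu^\circ}[\tilde N_b\in I_r]=\P_{\mu'}[\tilde N_i\in I_r]\ge\tfrac14\e^{-10x/\sigma}.
\]
No number lies in more than $1+\log_4(400x)$ of the intervals $I_r$. Summing over $r$ yields
\[
|R(x)|\le1+4\e^{10x/\sigma}\bigl(1+\log_4(400x)\bigr)\le\e^{C_0x},
\]
where $C_0$ depends only on $\kappa$. The weights $w_r=\e^{-(C_0+1)\lceil x_r\rceil}$ thus sum to at most $\sum_{x\ge1}\e^{-x}<1$. Using them in (\ref{eq:W}), and recalling that $x_r\ge0.009$, we obtain
\[
W(A)\le\sum_{i\in A}4^{r_i}\bigl(1+(C_0+1)\lceil x_{r_i}\rceil\bigr)\lesssim\sum_{i\in A}4^{r_i}x_{r_i}\le\sum_{i\in A}\E[\tilde N_i].\qedhere
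\]
\end{proof}

\begin{lemma}\label{lem:depth}
Let $g$ be an arm of the largest level, possibly $\infty$. Put $D=\min\{D_g,r_g\}$ and $W_{-1}=0$. Then every procedure satisfies $\E[W_D]\lesssim\E[T]$.
\end{lemma}
\begin{proof}
Let $G_r=\P[D\ge r]$, and for $k\ge0$ let
\[
A_k=\{i:r_i<\infty,\ 2^{-k-1}<G_{r_i}\le2^{-k}\}.
\]
By Lemma~\ref{lem:reach}(a), each $i\in A_k$ has $\P[D_i\ge r_i]\ge2^{-k-1}/(1+\Lambda)$. The sets $A_k$ are disjoint, so Lemma~\ref{lem:entropy} gives
\begin{equation}\label{eq:classes}
\sum_k2^{-k}W(A_k)\lesssim\E[T].
\end{equation}
On $\{D\ge0\}$ we have $G_D>0$ almost surely, and we define the integer $Y\ge0$ by $2^{-Y-1}<G_D\le2^{-Y}$. If $Y=y$, then $D$ is at least the smallest $r\ge0$ with $G_r\le2^{-y}$. Therefore $\P[D\ge0,Y=y]\le2^{-y}$.

Every arm with $r_i\le D$ belongs to one of $A_0,\dots,A_Y$. Apply Proposition~\ref{prop:W}(c), taking first the arms with $r_i>D$ and then the remaining arms of $A_Y,A_{Y-1},\dots,A_0$. On $\{D\ge0\}$ this gives
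\[
W_D\le2\cdot4^D|\{i:r_i>D\}|+\sum_{k=0}^Y(Y-k+3)W(A_k).
\]
Since $\sum_{y\ge k}(y-k+3)2^{-y}=8\cdot2^{-k}$, taking expectations yields
\[
\E[W_D]\le2\sum_{i=1}^K\sum_{r=0}^{r_i}4^rG_r+8\sum_k2^{-k}W(A_k).
\]
By the two parts of Lemma~\ref{lem:reach}, the first term is at most $16(1+\Lambda)\E[T]$. The second is bounded by (\ref{eq:classes}).
\end{proof}

From now on, $\Ev$ denotes the event that a procedure gives one specified answer, either ``positive'' or ``negative''. Its probability is invariant under relabeling.

\begin{lemma}\label{lem:hide}
Let $J$ be a set of $m\ge1$ arms with $\mu_j\ge\theta$, and let $g\in J$. Let $\mu'$ be $\mu$ with the means in $J$ replaced by $\theta$. With $r_j$ denoting the levels in $\mu$, put $\psi(n)=\sum_{j\in J:\,4^{r_j}>n}(\mu_j-\theta)$ and
\[
a=\E_{\mu'}\bigl[|\{j\in J:r_j\le D_g\}|\bigr],\qquad
b=\E_{\mu'}\Bigl[\frac1m\sum_{n=1}^{N_g}\psi(n)^2\Bigr].
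\]
Then every procedure satisfies $|\P_\mu[\Ev]-\P_{\mu'}[\Ev]|\lesssim a+\sqrt b$.
\end{lemma}
\begin{proof}
Let $\pi$ be a uniformly random permutation of $J$, hidden from the procedure. Define a law $\Q$ as follows. An arm $i\in J$ has mean $\mu_{\pi(i)}$ until it reaches depth $r_{\pi(i)}$, and mean $\theta$ from that moment on. The other arms are as in $\mu$. Let $F$ be the event that some $i\in J$ reaches depth $r_{\pi(i)}$. Until $F$ occurs, the run can be coupled with a run on the relabeling of $\mu$ by $\pi$. Hence
\begin{equation}\label{eq:couple}
|\P_\mu[\Ev]-\Q[\Ev]|\le\Q[F].
\end{equation}

Given a history $h$, the posterior probability of $\pi$ under $\Q$ is proportional to $\prod_{i\in J}\ell_{i,\pi(i)}$. Here $\ell_{i,j}$ is the likelihood ratio, under $\mu_j$ against $\theta$, of the losses of arm $i$ in $h$ that were observed before it reached depth $r_j$. Every $\ell_{i,j}$ satisfies (\ref{eq:lr}). Exchanging two values of $\pi$ therefore changes the product by a factor of at most $\Lambda$. It follows that $\Q[\pi(i)=j\mid h]\le\Lambda\,\Q[\pi(i)=j'\mid h]$ for all $j,j'\in J$, and so
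\begin{equation}\label{eq:post}
\Q[\pi(i)=j\mid h]\le\Lambda/m .
\end{equation}

Suppose that $i\in J$ has just been selected for its $n$th draw. If it has not reached depth $r_j$, then $4^{r_j}>n$, and in particular $r_j\ge1$. By (\ref{eq:post}), the conditional mean of this draw under $\Q$, given the history, is $\theta+\eta$ with $0\le\eta\le\min\{\kappa/2,\Lambda\psi(n)/m\}$. For the laws of the histories, the chain rule, (\ref{eq:kl}) and symmetry now give
\[
\mathrm{KL}(\P_{\mu'},\Q)\le\frac{\Lambda^2}{\sigma m^2}\sum_{i\in J}\E_{\mu'}\Bigl[\sum_{n=1}^{N_i}\psi(n)^2\Bigr]=\frac{\Lambda^2b}\sigma .
\]
By Pinsker's inequality, their total variation distance $\varepsilon$ satisfies $\varepsilon\lesssim\sqrt b$.

Finally, for a complete history $h$, (\ref{eq:post}) gives $\Q[F\mid h]\le f(h)$, where
\[
f(h)=\min\Bigl\{1,\ \frac\Lambda m\sum_{i\in J}|\{j\in J:r_j\le D_i\}|\Bigr\}.
\]
Hence $\Q[F]\le\E_{\mu'}[f]+\varepsilon\le\Lambda a+\varepsilon$. Together with (\ref{eq:couple}), this shows that $|\P_\mu[\Ev]-\P_{\mu'}[\Ev]|\le\Lambda a+2\varepsilon$.
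\end{proof}

\begin{lemma}\label{lem:pos}
Suppose that a procedure makes at most $B$ draws, that $\P_\mu[\Ev]\ge0.4$, and that $\Ev$ has probability at most $\delta$ on the instance $(\min\{\mu_i,\theta\})_i$. Then $\Phi^+\lesssim B$.
\end{lemma}
\begin{proof}
The hypotheses force $\mu_1>\theta$, so $\Phi^+$ is finite. Let
\[
J=\{j:\mu_j>\theta,\ 4^{r_j}\ln\tfrac1\delta<\Phi^+/2\},
\]
and let $\mu'$ be $\mu$ with the means in $J$ replaced by $\theta$.

First suppose that $\P_{\mu'}[\Ev]\ge0.3$. Every arm with $\mu'_i>\theta$ has $(\mu'_i-\theta)^2\le4^{-r_i}\le2\ln(1/\delta)/\Phi^+$. Comparing $\mu'$ with $(\min\{\mu_i,\theta\})_i$ by means of (\ref{eq:kl})--(\ref{eq:dd}) gives $0.03\le2B/(\sigma\Phi^+)$, as required.

Now suppose that $\P_{\mu'}[\Ev]<0.3$. Then $J=\{1,\dots,m\}$ for some $m\ge1$, with $r_1\le\dots\le r_m$. Let $W'_s$ be the quantity $W_s$ for $\mu'$, and put $k_s=|\{j\in J:r_j\le s\}|$. We claim that
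\begin{equation}\label{eq:ks}
k_s\le4W'_s/\Phi^+\qquad(s\ge0).
\end{equation}
If $k_s\ge1$, let $t$ be the largest level in $J$ that is at most $s$. The definitions of $\Phi^+$ and $J$ give $W_t/m_t\ge\Phi^+/2$. Also $k_s\le m_t$. No level is smaller in $\mu'$ than in $\mu$, so $W_t\le2W'_s$ by Proposition~\ref{prop:W}(a). This proves (\ref{eq:ks}).

Fix $s\ge0$ and write $\psi=\psi_1+\psi_2$, where $\psi_1$ collects the terms with $r_j\le s$. By the Cauchy--Schwarz inequality,
\[
\frac1m\sum_{n\ge1}\psi_1(n)^2\le\sum_{j\in J:\,r_j\le s}4^{r_j}(\mu_j-\theta)^2\le k_s .
\]
For $j\in J$ with $r_j>s$, (\ref{eq:ks}) and Proposition~\ref{prop:W}(b) give $j\le k_{r_j}\le8\cdot4^{r_j-s}W'_s/\Phi^+$. Thus
\[
(\mu_j-\theta)^2\le4^{-r_j}\le\frac{8W'_s}{4^s\,j\,\Phi^+}.
\]
Since $\sum_{j\le m}j^{-1/2}\le2\sqrt m$, we get $\psi_2(n)^2/m\le32\cdot4^{-s}W'_s/\Phi^+$ for every $n$. Consequently,
\begin{equation}\label{eq:psi}
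\frac1m\sum_{n=1}^{4^{s+1}}\psi(n)^2\le2k_s+\frac{256W'_s}{\Phi^+}\le\frac{264W'_s}{\Phi^+}.
\end{equation}

Take $g\in J$. It has level $\infty$ in $\mu'$, so Lemma~\ref{lem:depth} gives $\E_{\mu'}[W'_{D_g}]\lesssim B$. Use (\ref{eq:ks}) and (\ref{eq:psi}) with $s=D_g$, and recall that $N_g<4^{D_g+1}$. The quantities of Lemma~\ref{lem:hide} then satisfy $a,b\lesssim B/\Phi^+$. That lemma yields $0.1\lesssim B/\Phi^++\sqrt{B/\Phi^+}$, and hence $\Phi^+\lesssim B$.
\end{proof}

\begin{lemma}\label{lem:neg}
Let $\mu_1<\theta$. Suppose that a procedure makes at most $B$ draws, that $\P_\mu[\Ev]\ge0.4$, and that $\Ev$ has probability at most $\delta$ whenever one mean of $\mu$ is raised to $\theta$. Then $\Phi^-\lesssim B$.
\end{lemma}
\begin{proof}
By (\ref{eq:kl})--(\ref{eq:dd}), $\E_\mu[N_i]\ge0.03\,\sigma4^{r_i}\ln\frac1\delta$ for every $i$. This bounds the second term of $\Phi^-$. The first term equals $W_{r_1}$, because arm $1$ has the largest level.

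Put $n=\sigma4^{r_1}/50$, and stop the history just before the number of observed losses of arm $1$ would exceed $n$. Raising $\mu_1$ to $\theta$ changes the law of this history by at most $1/50$ in divergence, and hence by at most $0.1$ in total variation. Thus $\P_\mu[\Ev,N_1\le n]\le0.2$, and so $\P_\mu[N_1>n]\ge0.2$. On the event $N_1>n$, the variable $D=\min\{D_1,r_1\}$ satisfies $D\ge0$ and $4^{D+1}>n$. Proposition~\ref{prop:W}(b) then gives $W_{r_1}\le(400/\sigma)W_D$. By Lemma~\ref{lem:depth}, $W_{r_1}\lesssim B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Precede the given algorithm by a uniformly random relabeling. The result is a symmetric $(\Delta,\delta)$-BAEC algorithm whose expected stopping time on $\mu$ is $\overline{\E}_\mu[T]$. We may assume that this is finite. Then one of the two answers has probability at least $1/2$. Truncate the algorithm so that it makes at most $B=20\,\overline{\E}_\mu[T]$ draws, and let $\Ev$ be the event that the resulting procedure gives that answer. By Markov's inequality, $\P_\mu[\Ev]\ge0.45$.

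If the answer is ``positive'', then $\Ev$ has probability at most $\delta$ whenever all means are below $\theta_L$. This probability is a polynomial in the means, so the same holds whenever all means are at most $\theta_L$. Lemma~\ref{lem:pos} with $\theta=\theta_L$ gives $\Phi^+\lesssim B$. If the answer is ``negative'', correctness forces $\mu_1<\theta_U$, and Lemma~\ref{lem:neg} with $\theta=\theta_U$ gives $\Phi^-\lesssim B$.
\end{proof}

\section{Proof of Theorem~\ref{th:adapt}}\label{app:adapt}

Let $\theta=\theta_L$ and $S=\lfloor\frac16\log_4K\rfloor$. Take $K_0$ so large that $2^{-S}\le\kappa/2$. For $S<s\le2S$, define the instance $\mu^{(s)}$ as follows: one arm has mean $\theta_U$, another $4^{S+s}\le\sqrt K$ arms have mean $\theta_L+2^{-s}$, and all remaining arms have mean $\theta_L$. Put $X=K4^{-S}\ge K^{5/6}$. By Proposition~\ref{prop:W}(a), the instance $\mu^{(s)}$ has
\begin{equation}\label{eq:phiX}
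\Phi\le\frac{2K4^s}{4^{S+s}}+4^s\ln\frac1\delta\le2X+K^{1/3}K^{1/2}\le3X .
\end{equation}

Symmetrize the given algorithm and truncate it so that it makes at most $B=c_1SX$ draws, where $c_1>0$ is chosen below. Let $\Ev$ be the event that this procedure answers ``positive''. Let $\mu'$ have all means equal to $\theta_L$, and fix an arm $g$. As in the proof of Theorem~\ref{th:lower}, $\P_{\mu'}[\Ev]\le\delta$. By symmetry, $\E_{\mu'}[N_g]\le B/K$. Lemma~\ref{lem:reach}(b) gives $\sum_{r\ge0}4^r\P_{\mu'}[D_g\ge r]\le8B/K$, so some $s\in(S,2S]$ satisfies
\[
4^s\,\P_{\mu'}[D_g\ge s]\le\frac{8B}{KS}.
\]
Apply Lemma~\ref{lem:hide} to $\mu^{(s)}$, with $J$ the set of all $K$ arms. The arms with mean $\theta_L$ have infinite level and contribute neither to $a$ nor to $\psi$. Since $\psi(n)\le1+4^S2^s\le2\cdot4^{2S}$, we have
\begin{align*}
a&\le4^{S+s}\P_{\mu'}[D_g\ge s]+\P_{\mu'}[N_g\ge1]\le8c_1+c_1S4^{-S}\le9c_1,\\
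b&\le\frac{B}{K^2}\cdot4\cdot4^{4S}=\frac{4c_1S4^{3S}}K\le4c_1 .
\end{align*}
For a sufficiently small $c_1$, depending only on $\kappa$, the lemma gives $\P_{\mu^{(s)}}[\Ev]\le\delta+0.1\le0.2$. Without truncation, the algorithm answers ``positive'' on $\mu^{(s)}$ with probability at least $0.9$. It therefore makes more than $B$ draws with probability at least $0.7$. By (\ref{eq:phiX}),
\[
\overline{\E}_{\mu^{(s)}}[T]\ge0.7\,c_1SX\gtrsim\Phi\ln K.\tag*{\qed}
\]

\section{Proof of Theorem~\ref{th:ko}}\label{app:ko}

We begin with two lemmas on the subroutines. In this appendix and the next, all implied constants are absolute.

\begin{lemma}\label{lem:clear}
If $\mu_i\ge\theta$, then $\textsc{Clear}(i,\theta,\alpha,w)$ halts with probability at most $\alpha$. If $\mu_i<\theta$ and arm $i$ has level $r$, then its expected number of draws is at most $4^{r+1}\ln\frac{\e}{\alpha w_r}$.
\end{lemma}
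\begin{proof}
If $\mu_i\ge\theta$, Hoeffding's lemma shows that each $\e^{Z_r(n)}$ is a supermartingale with initial value $1$. By Ville's inequality, the test halts with probability at most $\sum_r\alpha w_r\le\alpha$. In the second case $\theta-\mu_i>2^{-r-1}$, so the increments of $Z_r$ have mean at least $4^{-r}/2$. They are at most $2$. By Wald's identity, the expected time until $Z_r$ crosses its boundary is at most $2\cdot4^r(\ln\frac1{\alpha w_r}+2)$.
\end{proof}

\begin{lemma}\label{lem:knock}
For every $j$ with $\mu_j>\theta_L$, the arm $i$ returned by $\textsc{Knockout}(t)$ satisfies
\[
\P\Bigl[\mu_i<\theta_L+\frac{\Delta_j}2\Bigr]\le\frac1{16}+\frac{2050\,H(j)}{2^t}.
\]
\end{lemma}
\begin{proof}
The converted losses of arm $i$ are Bernoulli with mean $\mu_i$. Let $p_k(i,i')$ be the probability that arm $i$ beats arm $i'$ in round $k$. It is nondecreasing in $\mu_i$ and nonincreasing in $\mu_{i'}$. By this and Hoeffding's inequality,
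\begin{equation}\label{eq:duel}
p_k(i,i')\le\min\bigl\{\tfrac12,\ \e^{-n_k(\mu_{i'}-\mu_i)^2}\bigr\}\qquad\text{if }\mu_i\le\mu_{i'}.
\end{equation}
The entrants of round $k$ come from disjoint subtrees, so they are i.i.d. Let $\beta_k$ be their law, and let $\beta_L$ be the law of the winner. Then $\beta_0$ is uniform, and $\beta_{k+1}(i)=2\beta_k(i)\sum_{i'}\beta_k(i')p_k(i,i')$. By induction,
\begin{equation}\label{eq:mono}
\beta_k(1)\ge\beta_k(2)\ge\dots\ge\beta_k(K).
\end{equation}

We shall choose indices $j=j_0\le j_1\le\dots\le j_L$. With $n_L=2^t$, put
\[
q_k=\sum_{i\le j_k}\beta_k(i),\qquad V_k=n_k\frac{1-q_k}{q_k}\qquad(0\le k\le L),
\]
and for $k<L$ put $z_k=\sum_{i>j_{k+1}}\beta_k(i)p_k(i,j_k)$. By (\ref{eq:duel}), $z_k\le(1-q_k)/2$. The winner of a match is among the first $j_{k+1}$ arms if one entrant is among the first $j_k$ and does not lose to an arm beyond $j_{k+1}$. Hence
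\[
q_{k+1}\ge2q_k-q_k^2-2q_kz_k=2q_k(1-y),\qquad y=q_k/2+z_k\le1/2 .
\]
Since $1/(1-y)\le1+2y$ for $0\le y\le1/2$, we get $1/q_{k+1}-1\le\frac12(1/q_k-1)+z_k/q_k$. Multiplying by $n_{k+1}=2n_k$ gives
\begin{equation}\label{eq:V}
V_{k+1}\le V_k+2n_kz_k/q_k .
\end{equation}

\emph{Rounds with $n_k<256/\Delta_j^2$.} In these rounds we keep $j_{k+1}=j$. By (\ref{eq:mono}), $\beta_k(i)\le q_k/j$ for $i>j$, so
\[
V_{k+1}\le V_k+\frac2j\sum_{i>j}n_k\e^{-n_k(\mu_j-\mu_i)^2}.
\]
The numbers $n_k$ double in each round, and $n_k\e^{-n_k\gamma^2}\le2\int_{n_k/2}^{n_k}\e^{-x\gamma^2}\,dx$. The sum of $n_k\e^{-n_k\gamma^2}$ over these rounds is therefore at most $\min\{512/\Delta_j^2,\,2/\gamma^2\}$. For $i>j$, the number $\max\{\Delta_j,\mu_j-\mu_i\}$ is at least the $i$th maximum in (\ref{eq:H}). Thus these rounds increase $V$ by at most $1024H(j)$ in total.

\emph{The remaining rounds.} Number them $l=0,1,\dots$, so that the $l$th one has $n_k\ge256\cdot2^l/\Delta_j^2$. Put $\eta_l=\frac{\Delta_j}8(3/4)^l$, and let $j_{k+1}$ be the number of arms with mean at least $\mu_j-\eta_0-\dots-\eta_l$. Every $i>j_{k+1}$ then has $\mu_{j_k}-\mu_i\ge\eta_l$. Since $n_k\eta_l^2\ge4(9/8)^l\ge4+l/2$, (\ref{eq:duel}) gives $z_k\le(1-q_k)\e^{-4-l/2}$. By (\ref{eq:V}), these rounds multiply $V$ by at most $\prod_l(1+2\e^{-4-l/2})<2$.

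As $\sum_l\eta_l=\Delta_j/2$, the first $j_L$ arms all have mean at least $\theta_L+\Delta_j/2$. Using $V_0\le n_0K/j$, we conclude that the probability in the lemma is at most
\[
1-q_L\le\frac{V_L}{2^t}\le\frac{2K}{j2^L}+\frac{2048H(j)}{2^t}.
\]
If $2^L\ge32K$, the first term is at most $1/16$. Otherwise $L=t$, and it is at most $2H(j)/2^t$ because $H(j)\ge K/j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ko}]
Let $T^+$ and $T^-$ be the numbers of draws that the two threads would make if neither were interrupted. Then $T\le2\min\{T^+,T^-\}$. Lemma~\ref{lem:clear} gives $\E[T^-]=O(U^-)$.

To bound $T^+$, fix $j$ with $\mu_j>\theta_L$. Phase $t$ takes $2v_t$ draws, and $2\le v_{t+1}/v_t\le4$. Let $t_0$ be the first $t$ such that
\begin{equation}\label{eq:t0}
2^t\ge32800\,H(j)\qquad\text{and}\qquad v_t\ge\frac8{\Delta_j^2}\ln\frac{4t^2}\delta .
\end{equation}
Both conditions then hold for all $t\ge t_0$. In such a phase, Lemma~\ref{lem:knock} provides a candidate with mean at least $\theta_L+\Delta_j/2$ with probability at least $7/8$. The margin in \textsc{Confirm} is at most $\Delta_j/4$, so such a candidate fails with probability at most $\e^{-v_t\Delta_j^2/8}\le1/40$. Each phase $t\ge t_0$ therefore fails with probability at most $0.15$, independently of the earlier phases. Hence
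\[
\E[T^+]\le2v_{t_0}+2v_{t_0}\sum_{l\ge0}(4\cdot0.15)^l=7v_{t_0}.
\]
We have $t_0\ge2$ because $H(j)\ge1$. For $t=t_0-1$, one of the conditions in (\ref{eq:t0}) fails, and $v_{t_0}\le4v_t$. If the first fails, then $v_t=O(H(j)\ln K)$. If the second fails, put $y=v_t\Delta_j^2$. Then $t\le\log_2v_t\le3(1+y)\ln(\e/\Delta_j)$, so
\[
y<8\ln\frac{36\ln^2(\e/\Delta_j)}\delta+16\ln(1+y).
\]
This implies $y=O(\ln(\ln(\e/\Delta_j)/\delta))$. Minimizing over $j$ gives $\E[T^+]=O(U^+)$.

At least one of $U^+$ and $U^-$ is finite, so the algorithm stops almost surely. By Hoeffding's inequality, the probability that it ever confirms an arm with mean at most $\theta_L$ is at most $\sum_t\delta/(4t^2)<\delta/2$. If $\mu_1\ge\theta_U$, the answer ``negative'' requires the test on arm $1$ to halt, which has probability at most $\delta/2$ by Lemma~\ref{lem:clear}. This proves correctness.
\end{proof}

\section{Proof of Theorem~\ref{th:tuned}}\label{app:tuned}

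On every instance, the algorithm stops almost surely because $\KO(\delta/2)$ does. By the last paragraph of Appendix~\ref{app:ko}, each of its two components errs with probability at most $\delta/2$. It remains to show that the additional thread makes $O(\Phi)$ draws in expectation when the means are a permutation of $\mu$.

If $\Phi=\Phi^-$, Lemma~\ref{lem:clear} bounds this expectation by $\sum_i4^{r_i+1}\ln\frac{2\e}{\delta w_{r_i}}=O(\Phi^-)$.

Otherwise, consider one repetition. In Step~1, every entrant costs at most $4^s$ draws. By Lemma~\ref{lem:clear}, an entrant with $\mu_i<\theta_L$ and $r_i<s$ costs at most $8\cdot4^{r_i}\ln(\e/w_{r_i})$ in expectation. At most $m_s$ arms have $\mu_i>\theta_L$ and $r_i<s$. Since $\lceil K/m_s\rceil\le2K/m_s$, the expected cost of Step~1 is at most
\[
\frac2{m_s}\bigl(8W_s+m_s4^s\bigr).
\]
Given $n$ arms and an accuracy $\varepsilon$, Median Elimination makes $O(n/\varepsilon^2)$ draws and, with probability at least $1/2$, returns an arm whose mean is within $\varepsilon$ of the largest \citep{EMM}. Every remaining entrant has used $4^s$ draws in Step~1, so Step~2 costs at most a constant times as much as Step~1. Repetition $t$ therefore has expected cost $O(W_s/m_s+4^s\ln(4t^2/\delta))$.

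With probability at least $1-\e^{-1}$, some entrant has mean above $\theta_L+2^{-s-1}$. The first such entrant survives Step~1 with probability at least $1/2$. Step~2 then returns an arm with mean at least $\theta_L+2^{-s-2}$ with probability at least $1/2$. The margin in Step~3 is at most $2^{-s-3}$, so by Hoeffding's inequality that arm is confirmed with probability at least $0.9$. Each repetition thus ends the thread with probability more than $0.1$. The repetitions are independent, and the expected total cost is
\[
O\Bigl(\sum_{t\ge1}0.9^{\,t-1}\Bigl(\frac{W_s}{m_s}+4^s\ln\frac{4t^2}\delta\Bigr)\Bigr)=O(\Phi^+).\tag*{\qed}
\]

\section{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

\emph{Gaussian lower bound.}
Construct a procedure with at most $B$ draws and an event $\Ev$ as in the proof of Theorem~\ref{th:lower}. The probability of $\Ev$ is continuous in the means. It is at least $0.45$ on $\mu$, and at most $\delta$ on the finitely many comparison instances in the hypothesis of Lemma~\ref{lem:pos} or Lemma~\ref{lem:neg}.

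For an integer $k\ge1$, map each mean and threshold $x$ to $\frac12+2^{-k-1}x$. Let $Y$ be the sum of $4^k$ Bernoulli draws with this mean, and let $\xi$ be independent and uniform on $[-\frac12,\frac12]$. By the local limit theorem for binomial laws and Scheff\'e's lemma, the law of $2^{1-k}(Y+\xi-4^k/2)$ converges in total variation to $\mathcal N(x,1)$ as $k\to\infty$.

Feeding these variables to the Gaussian procedure gives a Bernoulli procedure with at most $4^kB$ draws. Fix $\delta'\in(\delta,0.1)$. For large $k$, this procedure satisfies the hypotheses of the relevant lemma with $\delta'$ in place of $\delta$ and with $\kappa=1/4$. The map adds $k+1$ to every level, so it multiplies $\Phi^\pm$ by $4^{k+1}$. Hence $B\ge c\,\Phi$ for an absolute constant $c>0$, with $\Phi$ evaluated at $\delta'$. Let $\delta'\downarrow\delta$.

\emph{Gaussian upper bounds.}
Halving changes $\Phi$ and $U^\pm$ by constant factors. The halved losses have variance $1/4$, so they satisfy the same moment generating function and tail bounds as Hoeffding's lemma gives for $[0,1]$. The analysis of Median Elimination uses only these tail bounds. The probabilities $p_k(i,i')$ are again monotone in the means and satisfy (\ref{eq:duel}). The only other use of boundedness was for the overshoot in Lemma~\ref{lem:clear}. By \citet{Lor}, a random walk with i.i.d. increments $\zeta$ of positive mean has expected overshoot at most $\E[\zeta^2]/\E[\zeta]$ over any nonnegative level. Here $\zeta$ has variance $4^{-r}$ and mean in $[4^{-r}/2,2]$, so this is at most $4$.

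\emph{Equal thresholds.}
The lower bound uses correctness only to bound the probability of $\Ev$ on instances whose largest mean equals a threshold. By continuity, these bounds follow from correctness on the instances with $\mu_1\ne\theta_L$. The proofs of Theorems~\ref{th:ko} and~\ref{th:tuned} use $\Delta>0$ only to ensure that $U^+$ or $U^-$ is finite, and this remains true when $\mu_1\ne\theta_L$. \qed

\end{document}
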